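# A Smoothing Trust Region Method with Superlinear Residual Convergence for $C^\infty$ NCPs under a Local Minty Condition, without an Error Bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

The smoothing trust region method of Wang, Ma and Li for nonlinear complementarity problems converges superlinearly under a nonsingularity assumption. We combine a method of this type with a localization procedure that uses polynomial models on thin trust regions. If the mapping is $C^\infty$ and one solution satisfies a weighted local Minty inequality, then the residuals converge to zero R-superlinearly from every starting point. This covers every solvable monotone or pseudomonotone $C^\infty$ problem. No nonsingularity, strict complementarity, local uniqueness, analyticity or error bound is needed. In exact real arithmetic, the work per iteration is bounded in terms of the dimension alone. For general $C^1$ problems, accumulation points are stationary, and convergence is Q-superlinear under nonsingularity. Lower bounds for deterministic methods show that no prescribed superlinear rate holds on the whole class, and that neither infinite differentiability nor the Minty inequality can be omitted.

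*Mathematics subject classification:* 90C33, 90C30, 65K15.

*Key words:* Nonlinear complementarity problem, Trust region method, Minty condition, Global convergence, Superlinear convergence.

## 1. Introduction

Given a continuously differentiable mapping $F:\mathbb R^n\to\mathbb R^n$, the problem NCP($F$) asks for a point $x$ with
$$x\ge0,\qquad F(x)\ge0,\qquad \langle x,F(x)\rangle=0. \tag{1.1}$$
Fix $p>1$. The generalized Fischer–Burmeister function $\phi(a,b)=\|(a,b)\|_p-a-b$ turns (1.1) into the equation $\Phi(x)=0$, where $\Phi_i(x)=\phi(x_i,F_i(x))$. The associated merit function is $\theta=\frac12\|\Phi\|^2$.

Building on [2, 3], Wang, Ma and Li [1] proposed a smoothing trust region method for this equation. Their Theorem 4.1 states that accumulation points are stationary for $\theta$. Their Theorem 5.1 states that convergence is Q-superlinear if all matrices in the C-subdifferential $\partial_C\Phi$ at an accumulation point are nonsingular, and Q-quadratic if in addition $JF$ is locally Lipschitz.

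For other Newton-type methods, nonsingularity has been replaced by error bounds of the form
$$\operatorname{dist}(x,S)\le C\|\Phi(x)\|^{\alpha}, \tag{1.2}$$
where $S$ is the solution set. Lipschitzian bounds, together with further structure, are used in [4, 5, 6]. Lee and Wright [7] obtain superlinear convergence for $\alpha>1/2$ under a semidefiniteness condition on the Jacobian. Deflation [8, 9] treats isolated singular zeros of polynomial and analytic equations, where a bound of type (1.2) holds automatically for some $\alpha>0$.

Without any error bound, the best published rate known to us in fixed dimension is linear. It is attained by ellipsoid methods, due to Lüthi [10] for monotone problems and to Anagnostides, Farina, Sandholm and Zhang [11] under the Minty condition.

We show that superlinear convergence of the residual does not require an error bound. Call $x^*\ge0$ a *weighted local Minty point* if there are weights $w_i^*>0$ such that
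$$\sum_{i=1}^n w_i^*F_i(y)(y_i-x_i^*)\ge0\qquad\text{for all } y\ge0 \text{ near } x^*. \tag{1.3}$$
Every solution near which $F$ is monotone or pseudomonotone on $\mathbb R^n_+$ has this property, with unit weights. Our method, Algorithm 3.3, has the following properties.

- If $F$ is $C^\infty$ and has a weighted local Minty point, then from every starting point the method either stops at a solution or generates bounded iterates with $\|\Phi(x^k)\|^{1/k}\to0$. This is the main result, Theorem 4.2. The point, its neighborhood, the weights and bounds on the derivatives need not be known.
- The conclusions of Theorems 4.1 and 5.1 of [1] hold for the new method under their original hypotheses on $F$.
- The numbers of evaluations and of arithmetic operations per iteration are bounded in terms of $n$ alone.

The new rate comes from a procedure that is absent from [1]. An ellipsoid method needs $O(\log(1/\varepsilon))$ cuts to reach accuracy $\varepsilon$. It needs only a fraction $1/A$ of these to confine a solution to a slab of width $\varepsilon^{1/A}$. Across such a slab, a polynomial of degree $O(A)$ approximates $F$ to the final accuracy. A single model can then exclude a whole segment across the slab, so the next cuts act in one dimension fewer. Repeating this with suitably graded widths removes all dimensions at total cost $O(A^{-1}\log(1/\varepsilon))$, and $A$ is arbitrary.

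Several ingredients are borrowed. Strict cuts obtained from an extragradient point are used in [11], and weights as in (1.3) go back to Rosen [12]. Setting aside the thin directions of a localization set appears in [13, 14]. Interpolation models on trust regions are standard [15], and we solve the polynomial subproblems with Renegar's algorithms [16, 17]. Newton steps for the minimum function are combined with a Fischer–Burmeister merit function in [18]. The contribution here is the grading of widths and degrees, and the rate that results from it.

Section 2 contains preliminaries and Section 3 the algorithm. Section 4 proves global convergence and the main theorem. Section 5 treats nonsingular solutions, Section 6 gives an example and the lower bounds, and Section 7 concludes.

**Notation.** Norms are Euclidean unless marked otherwise, $\mathbb B$ is the closed unit ball, and $JF$ is the Jacobian of $F$. The product $w\circ x$, the quotient $v/w$ and the minimum of two vectors are componentwise. We put $m:=2n$. An *operation* is an exact arithmetic operation, a comparison, a real power, or an evaluation of $F$ or $JF$. The symbol $C_n$ denotes constants that depend only on $n$.

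## 2. Reformulation and Preliminaries

For $\mu>0$, let $\Phi_\mu$ have the components $\|(x_i,F_i(x),\mu)\|_p-x_i-F_i(x)$. We use three facts from [1, Lemma 2.1, Corollary 2.1, Proposition 4.1].

**(F1)** The function $\theta$ is $C^1$, and $\nabla\theta(x)=V^T\Phi(x)$ for every $V\in\partial_C\Phi(x)$.

**(F2)** $\|J\Phi_\mu(x)\|\le2(1+\|JF(x)\|)$ for all $\mu>0$.

**(F3)** Let $x^*\in S$. For each $i$, let $H_i$ be one of the functions $x_i$ and $F_i$ that vanishes at $x^*$. Then $-JH(x^*)\in\partial_C\Phi(x^*)$.

Let $r(x):=\min(x,F(x))$ be the natural residual.

**Lemma 2.1.**

(i) *$(2-2^{1/p})\|r(x)\|\le\|\Phi(x)\|\le4\|r(x)\|$ for all $x$.*

(ii) *If $x\ge0$, then $F_i(x)r_i(x)\ge r_i(x)^2$ for all $i$, and $x-tr(x)\ge0$ for $t\in[0,1]$.*

(iii) *Every weighted local Minty point solves NCP($F$).*

*Proof.* (i) Let $a\ge b$. If $b\ge0$, then $a\le\|(a,b)\|_p\le a-b+2^{1/p}b$, so $(2-2^{1/p})b\le-\phi(a,b)\le b$. If $b<0$, then $|b|\le\phi(a,b)\le|a|-a+2|b|\le4|b|$.

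(ii) Either $r_i=F_i$ or $0\le r_i=x_i\le F_i$, which gives the first claim. The second follows from $r(x)\le x$.

(iii) In (1.3), increase only the $i$th coordinate of $x^*$ and pass to the limit. This gives $F_i(x^*)\ge0$. If $x_i^*>0$, decreasing that coordinate gives $F_i(x^*)\le0$. □

Inequality (1.3) is linear in the pair $(w^*\circ x^*,w^*)$, so we search for this pair. A *window* consists of an integer $R\ge1$ and a box $X=\prod_i[l_i,u_i]\subset[0,R]^n$ with rational endpoints. It determines the sets
$$\Omega:=\{z=(v,w)\in\mathbb R^m:\ 1\le w_i\le R,\ \ l_iw_i\le v_i\le u_iw_i\ \text{ for all } i\},$$
$$\Omega':=\Omega+\tfrac12\mathbb B,\qquad Y:=\{y\ge0:\operatorname{dist}(y,X)<1/R\}.$$
The set $\Omega$ is a polytope contained in $mR^2\mathbb B$. On $\Omega'$ define
$$\pi(v,w):=v/w,\qquad G(z):=F(\pi(z)).$$
Then $\pi(\Omega)=X$. The identity $\pi_i(z')-\pi_i(z)=[(v_i'-v_i)-\pi_i(z)(w_i'-w_i)]/w_i'$ gives
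$$\|\pi(z')-\pi(z)\|\le3R\|z'-z\|\qquad(z\in\Omega,\ z'\in\Omega'). \tag{2.1}$$

A window is *valid* if some $z^*=(v^*,w^*)\in\Omega$ satisfies
$$\langle F(y),\,v^*-w^*\circ y\rangle\le0\qquad\text{for all } y\in Y. \tag{2.2}$$
In that case $\pi(z^*)$ is a weighted local Minty point. Conversely, every such point yields a valid window: scale its weights to be at least $1$, take $X$ small, and take $R$ large.

**Lemma 2.2.** *Let $T\subset\mathbb R^m$ be a box in orthonormal coordinates, with side lengths $\lambda_i$. Let $\hat g$ be the tensor product interpolant of a scalar $C^\nu$ function $g$, with $\nu_i$ equally spaced nodes on side $i$, endpoints included, where $2\le\nu_i\le\nu$. If $|\partial_i^{\nu_i}g|\le M$ on $T$ for all $i$, then*
$$\max_T|g-\hat g|\le2^{(m-1)\nu}M\sum_{i=1}^m\lambda_i^{\nu_i}.$$

*Proof.* On $[0,s]$, the $j$th Lagrange polynomial for the nodes $0,\dots,s$ is bounded in absolute value by $\binom sj$. Hence the interpolation operator $I_i$ in coordinate $i$ has norm at most $2^\nu$ in the supremum norm. The remainder formula gives $|g-I_ig|\le M\lambda_i^{\nu_i}$. Now use $g-\hat g=\sum_iI_1\cdots I_{i-1}(g-I_ig)$. □

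We also need two known tools. The first is the shallow cut of the ellipsoid method [13, Section 3.3]. For $q=1$ it is an obvious statement about intervals. Put $\tau:=1/(2m)$.

**Lemma 2.3.** *There is $\chi=\chi(n)<1$ with the following property. For $1\le q\le m$ and every unit vector $u\in\mathbb R^q$, there are a vector $a_u$ and a matrix $D_u$ such that $0<|\det D_u|\le\chi$ and*
$$\{\xi\in\mathbb B:u^T\xi\le\tau\}\subset a_u+D_u\mathbb B.$$

For each $q\le m$ we fix a finite $\tau$-net $\mathcal U_q$ of the unit sphere of $\mathbb R^q$, together with the corresponding $a_u$ and $D_u$.

**Lemma 2.4** (Renegar [16, 17]). *Consider first-order formulas over the reals with a fixed number of variables and polynomials, and with fixed quantifiers and Boolean structure. There is a constant $\kappa_0$ such that the following holds for polynomials of degree at most $D$ with arbitrary real coefficients.*

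(i) *A formula without free variables can be decided in $O(D^{\kappa_0})$ operations.*

(ii) *If a formula defines a nonempty subset of $\varrho\mathbb B$ and $0<\varepsilon<\varrho$, then a point within distance $\varepsilon$ of this set can be computed in $O(D^{\kappa_0}\log\log(3+\varrho/\varepsilon))$ operations.*

*The implied constants do not depend on the coefficients.*

## 3. Algorithm

We describe the localization procedure, then a schedule for its parameters, and finally the main iteration.

Let $\kappa=\kappa(n)\ge2$ be the integer fixed in the proof of Lemma 3.1. For powers of two $A,L\ge2$, put
$$N_0=1,\quad N_1=A,\quad N_{j+1}=N_j^\kappa\ \ (1\le j\le m),\qquad \varepsilon=2^{-L},\qquad \rho_j=\varepsilon^{1/N_j}.$$
The pair $(A,L)$ is *admissible* for a window if $\sqrt L\ge\max\{N_{m+1},12mR^2\}$. Admissibility implies
$$\varepsilon\le\rho_1\le\dots\le\rho_m\le2^{-\sqrt L}<\frac1{12mR^2}. \tag{3.1}$$

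**Algorithm 3.1** (Localization). *Input:* a window and an admissible pair $(A,L)$.

**Step 0.** Set $j:=1$.

**Step 1** (Start of stage $j$). Orthonormal vectors $h_i\in\mathbb R^m$ and numbers $t_i$ are available for $i<j$. Put $q:=m-j+1$ and
$$K_j:=\{z\in\Omega:\ |h_i^Tz-t_i|\le\rho_i\ \ (i<j)\}.$$
Choose $Q\in\mathbb R^{m\times q}$ whose columns complete the $h_i$ to an orthonormal basis. Set $c:=0\in\mathbb R^q$ and $B:=mR^2I$. If $q=0$, all conditions involving $Q$ are void.

**Step 2** (Model). Put $P:=\{z\in K_j:Q^Tz=c\}$. If $P=\emptyset$, set $W:=K_j$ and go to Step 4. Otherwise form the trust region
$$T:=\{z:\ |h_i^Tz-t_i|\le2\rho_i\ \ (i<j),\quad \|Q^Tz-c\|_\infty\le\varepsilon\}.$$
Compute the tensor product interpolant $\hat G$ of $G$ on $T$, with $6N_i$ equally spaced nodes along $h_i$ and $6$ along each column of $Q$.

**Step 3** (Test). If the set
$$\{z\in P:\ \|\min(\pi(z),\hat G(z))\|\le2\varepsilon\} \tag{3.2}$$
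is nonempty, compute a point $\tilde z$ within distance $\varepsilon$ of it, return the projection of $\pi(\tilde z)$ onto $X$, and stop. Otherwise put
$$W:=\{(v,w)\in K_j:\ \langle\hat G(z'),v-w\circ\pi(z')\rangle\le\varepsilon^4\ \text{ for all } z'=(v',w')\in T \text{ with } v'\ge0\}.$$

**Step 4** (Cut). If $j=m+1$, stop without output. Otherwise look for $u\in\mathcal U_q$ such that
$$u^TB^{-1}(Q^Tz-c)\le\tau\qquad\text{for all } z\in W \text{ with } Q^Tz\in c+B\mathbb B. \tag{3.3}$$
If there is none, stop without output. Otherwise replace $(c,B)$ by $(c+Ba_u,BD_u)$. If $|\det B|>\rho_j^q$, go to Step 2.

**Step 5** (New thin direction). Let $h^T$ be a row of $B^{-1}$ of largest norm. Set $h_j:=Qh/\|h\|$ and $t_j:=h^Tc/\|h\|$. Increase $j$ by one and go to Step 1.

Every trust region $T$ meets $\Omega$ and has diameter at most $4\sqrt m\,\rho_m<1/(3R^2)$. By (2.1),
$$T\subset\Omega',\qquad\text{and}\qquad \pi(z')\in Y\ \text{ for all } z'\in T \text{ with } v'\ge0. \tag{3.4}$$
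In particular, the procedure is well defined for every $F$.

**Lemma 3.1.** *The integer $\kappa(n)$ can be chosen so that Algorithm 3.1 always stops within $C_nL/A$ operations.*

*Proof.* Consider one pass through Steps 2–4 with at most $6N$ nodes per direction. It uses at most $(6N)^m$ values of $F$. The polynomial $\hat G$ has degree at most $6mN$, and its coefficients are found in a number of operations polynomial in $N$.

The tests for emptiness of $P$ and of (3.2), and the test (3.3) for each $u$, are first-order sentences whose shape depends only on $n$ and $j$. The quotients in them are removed by introducing variables $y$ with $w\circ y=v$. By Lemma 2.4 there is an integer $\kappa\ge2$, depending only on $n$, such that the pass costs at most $C_nN^{\kappa-1}$ operations, apart from the computation of $\tilde z$. The latter costs at most $C_nN^{\kappa-1}\log L$. Fix this $\kappa$.

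In stage $j\le m$ we can take $N=N_{j-1}$. Each cut multiplies $|\det B|$ by at most $\chi$, so the number of passes is at most
$$1+C_n\log(mR^2/\rho_j)\le C_n(\sqrt L+L/N_j)\le C_nL/N_j.$$
Thus stage $1$ costs at most $C_nL/A$. A stage with $2\le j\le m$ costs at most
$$C_nN_{j-1}^{\kappa-1}L/N_j=C_nL/N_{j-1}\le C_nL/A.$$
Stage $m+1$ has one pass, and $\tilde z$ is computed at most once. Since $N_m^{\kappa-1}=N_{m+1}/N_m\le\sqrt L/A$, these two also cost at most $C_nL/A$. □

Fix an enumeration of all windows and an enumeration $y^1,y^2,\dots$ of the rational points of $\mathbb R^n_+$. We choose both so that the $\ell$th item is generated in a number of operations polynomial in $\ell$.

**Algorithm 3.2** (Schedule). Start with the first window and the record point $\bar x:=x^0$. For $\ell=1,2,\dots$, perform the following round.

**Step 1.** If no $(v,w)\in\Omega$ satisfies $\langle F(y^i),v-w\circ y^i\rangle\le0$ for all $i\le\ell$ with $y^i\in Y$, pass to the next window.

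**Step 2.** For $a=1,\dots,\ell$, call Algorithm 3.1 with $A=4^a$ and $L=2^{\ell+a}$, provided this pair is admissible. Whenever a returned point has a smaller value of $\theta$ than $\bar x$, it replaces $\bar x$.

For fixed $n$, Step 1 costs polynomially many operations in $\ell$, for example by enumeration of vertices. By Lemma 3.1, the calls in Step 2 cost at most $C_n\sum_a2^{\ell-a}$. Hence
$$\text{the first } \ell \text{ rounds cost at most } C_n2^\ell \text{ operations.} \tag{3.5}$$

**Algorithm 3.3** (A smoothing trust region method with localization).

**Step 0.** Choose $x^0\in\mathbb R^n$, $\eta\in(0,1)$ and $0<\delta_{\min}\le\delta_0\le\delta_{\max}$. Set $k:=0$.

**Step 1.** If $\Phi(x^k)=0$, stop. Otherwise execute the next $n^3$ operations of Algorithm 3.2, and let $\bar x^k$ be its current record point.

**Step 2** (Newton step). Let $H^k_i(x):=x_i$ if $x_i^k\le F_i(x^k)$, and $H_i^k(x):=F_i(x)$ otherwise. If $JH^k(x^k)$ is nonsingular and $s^k:=-JH^k(x^k)^{-1}H^k(x^k)$ satisfies
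$$\|s^k\|\le k\|\Phi(x^k)\|,\qquad \|\Phi(x^k+s^k)\|\le\min\{\tfrac12\|\Phi(x^k)\|,\ k\|H^k(x^k+s^k)\|\}, \tag{3.6}$$
set $x^{k+1}:=x^k+s^k$ and $\delta_{k+1}:=\delta_k$, and go to Step 5.

**Step 3** (Record step). If $\|\Phi(\bar x^k)\|\le\frac12\|\Phi(x^k)\|$, set $x^{k+1}:=\bar x^k$ and $\delta_{k+1}:=\delta_k$, and go to Step 5.

**Step 4** (Smoothing trust region step). Put
$$\mu_k:=\min\{\theta(x^k),\tfrac1{k+1}\},\quad J_k:=J\Phi_{\mu_k}(x^k),\quad g_k:=\nabla\theta(x^k),\quad \Delta_k:=\delta_k\|\Phi(x^k)\|.$$
By a Cauchy or dogleg step, find $d^k$ with $\|d^k\|\le\Delta_k$ and
$$Pred_k:=-g_k^Td^k-\tfrac12\|J_kd^k\|^2\ge\tfrac12\|g_k\|\min\Big\{\Delta_k,\frac{\|g_k\|}{1+\|J_k\|^2}\Big\}. \tag{3.7}$$
If $\theta(x^k)-\theta(x^k+d^k)\ge\eta\,Pred_k$, set $x^{k+1}:=x^k+d^k$ and choose $\delta_{k+1}\in[\delta_{\min},\delta_{\max}]$. Otherwise set $x^{k+1}:=x^k$ and $\delta_{k+1}:=\delta_k/2$.

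**Step 5.** Increase $k$ by one and go to Step 1.

**Remark 1.** Each iteration costs at most $C_n$ operations, and $\theta(x^k)$ is nonincreasing. From now on we assume that the algorithm does not stop, since it stops only at a solution.

## 4. Global Convergence

We begin with the counterpart of [1, Theorem 4.1].

**Theorem 4.1.** *If $F$ is $C^1$, then every accumulation point of a sequence generated by Algorithm 3.3 is a stationary point of $\theta$.*

*Proof.* If Step 2 or Step 3 supplies the new iterate infinitely often, then $\theta(x^k)\to0$ and the claim is clear. So assume that eventually only Step 4 does, and let $x^*$ be an accumulation point with $\nabla\theta(x^*)\ne0$.

On a small ball $U$ around $x^*$, both $\|\nabla\theta\|$ and $\|\Phi\|$ lie between positive constants. By (F2) and (3.7), there is $c_0>0$ with $Pred_k\ge c_0\delta_k$ whenever $x^k\in U$. By uniform continuity of $\nabla\theta$ on compact sets, the actual reduction differs from $Pred_k$ by $o(\delta_k)$, uniformly for $x^k\in U$. Hence there is $\bar\delta>0$ such that every trial with $x^k\in U$ and $\delta_k\le\bar\delta$ is accepted.

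It follows that infinitely many steps from points of $U$ are accepted. All but finitely many of them have $\delta_k\ge\min\{\delta_{\min},\bar\delta/2\}$, and each of these reduces $\theta$ by a fixed positive amount. This contradicts $\theta\ge0$. □

We now analyze Algorithm 3.1. In the next two lemmas and in Proposition 4.1 we make the following assumption.

**Assumption A.** The window is valid, with $z^*$ as in (2.2), and $(A,L)$ is admissible. The mapping $F$ is $C^\nu$, where $\nu:=6N_m$. A number $M\ge1$ bounds $\|JF\|$ on $Y$. It also bounds, on $\Omega'$, the norms of all directional derivatives of $G$ of order at most $\nu$ along unit vectors. Finally,
$$2^{L/2}\ge m^2\,2^{(m+1)\nu}RM. \tag{4.1}$$

Note that $\nu$ and $M$ do not depend on $L$.

**Lemma 4.1.** *Every model computed in Step 2 of Algorithm 3.1 satisfies $\|\hat G-G\|\le\varepsilon^5$ on $T$.*

*Proof.* We apply Lemma 2.2 to each component of $G$. A side along $h_i$ contributes $(4\rho_i)^{6N_i}\le4^\nu\varepsilon^6$. A side along a column of $Q$ contributes $(2\varepsilon)^6\le4^\nu\varepsilon^6$. Hence $\|\hat G-G\|\le m^22^{(m+1)\nu}M\varepsilon^6$, which is at most $\varepsilon^5$ by (4.1). □

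The next lemma shows that one model excludes the whole slice $P$.

**Lemma 4.2.** *Suppose that $z^*\in K_j$ and that Step 4 of Algorithm 3.1 is reached in stage $j$. Then $W$ is compact and convex, $z^*\in W$, and $W\cap P=\emptyset$.*

*Proof.* This is clear if $P=\emptyset$. Otherwise $W$ is the intersection of $K_j$ with closed half-spaces, so it is compact and convex.

Let $z'\in T$ with $v'\ge0$, and put $y':=\pi(z')$. By (3.4), $y'\in Y$. Therefore
$$\|v^*-w^*\circ y'\|\le R\|\pi(z^*)-y'\|\le R(\sqrt nR+1)\le mR^2.$$
By (2.2), Lemma 4.1 and (3.1),
$$\langle\hat G(z'),v^*-w^*\circ y'\rangle\le mR^2\varepsilon^5\le\varepsilon^4.$$
Thus $z^*\in W$.

Now let $z=(v,w)\in P$, and write $x:=\pi(z)$ and $r:=r(x)$. The set (3.2) is empty, so $\|r\|>2\varepsilon-\varepsilon^5>\varepsilon$. Define
$$y:=x-\varepsilon^2r/\|r\|,\qquad z':=(w\circ y,w).$$
Lemma 2.1(ii) gives $y\ge0$. Moreover, $\|z'-z\|\le R\varepsilon^2\le\varepsilon\le\rho_i$ for all $i$. Hence $z'\in T$ and $\pi(z')=y\in Y$.

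Since $Y$ is convex, $\|\hat G(z')-F(x)\|\le\varepsilon^5+M\varepsilon^2\le2M\varepsilon^2$. Using Lemma 2.1(ii) and $1\le w_i\le R$, we obtain
$$\langle\hat G(z'),v-w\circ y\rangle=\frac{\varepsilon^2}{\|r\|}\langle\hat G(z'),w\circ r\rangle\ge\varepsilon^2\big(\|r\|-2RM\varepsilon^2\big)\ge\frac{\varepsilon^3}2>\varepsilon^4.$$
Here we used $4RM\varepsilon\le1$, which follows from (4.1). Thus $z\notin W$. □

**Proposition 4.1.** *Under Assumption A, Algorithm 3.1 returns, within $C_nL/A$ operations, a point $\tilde x\in X$ with $\|r(\tilde x)\|\le2^{-L/2}$.*

*Proof.* The cost was bounded in Lemma 3.1. We claim that, until a point is returned,
$$z^*\in K_j\qquad\text{and}\qquad Q^Tz^*\in c+B\mathbb B. \tag{4.2}$$
The first relation holds for $j=1$. The second holds at the start of every stage.

Assume (4.2) at Step 4 of a stage $j\le m$. By Lemma 4.2, the compact convex set $Q^TW$ does not contain $c$. So there is a unit vector $\bar u$ with $\bar u^TB^{-1}(Q^Tz-c)\le0$ for all $z\in W$. Any $u\in\mathcal U_q$ with $\|u-\bar u\|\le\tau$ satisfies (3.3), and the procedure does not stop here. Whichever $u$ it selects, (3.3) applies to $z^*\in W$. By Lemma 2.3, the update preserves (4.2).

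At Step 5, Hadamard's inequality gives $\|h\|\ge|\det B|^{-1/q}\ge1/\rho_j$. By (4.2), $|h^T(Q^Tz^*-c)|\le1$. Hence $|h_j^Tz^*-t_j|\le\rho_j$, that is, $z^*\in K_{j+1}$. This proves the claim.

If stage $m+1$ is reached, then $z^*\in P=K_{m+1}$. By Lemma 2.1(iii), $r(\pi(z^*))=0$, so Lemma 4.1 shows that $z^*$ belongs to the set (3.2). Therefore a point $\tilde x$ is returned in some stage.

Let $z$ be a point of the set (3.2) in that stage with $\|\tilde z-z\|\le\varepsilon$. Then $\|r(\pi(z))\|\le3\varepsilon$, and (2.1) gives $\|\tilde x-\pi(z)\|\le3R\varepsilon$. The mapping $r$ is $(1+M)$-Lipschitz on $X$. Consequently $\|r(\tilde x)\|\le9RM\varepsilon\le2^{-L/2}$, by (4.1). □

We can now prove the main result. Recall that $F$ is a *Gevrey* mapping if there is $s\ge1$ such that on every compact set $\|\partial^\beta F\|\le C^{|\beta|+1}(|\beta|!)^s$ for some $C$ and all multi-indices $\beta$. For $s>1$ this class contains nonzero flat functions.

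**Theorem 4.2.** *Let $F$ be $C^\infty$ and have a weighted local Minty point. Then, for every $x^0$ and every $p>1$, the sequence generated by Algorithm 3.3 is bounded, $\operatorname{dist}(x^k,S)\to0$, and*
$$\lim_{k\to\infty}\|\Phi(x^k)\|^{1/k}=0. \tag{4.3}$$
*If $F$ is moreover a Gevrey mapping, then there is $c>0$ such that*
$$\|\Phi(x^k)\|\le\exp(-ck^{1+\gamma})\qquad\text{for all large } k, \tag{4.4}$$
*where $\gamma:=1/(4\kappa^m)>0$ depends only on $n$.*

*Proof.* Write $\sigma_k:=\|\Phi(x^k)\|$ and $\bar\sigma_k:=\|\Phi(\bar x^k)\|$.

(a) *The window is eventually fixed and valid.* Algorithm 3.2 never leaves a valid window. Suppose that it stays in some window forever. By compactness, some point of $\Omega$ then satisfies the inequalities of its Step 1 for all rational points of $Y$. These points are dense in $Y$, so the window is valid. Since a valid window exists, the schedule settles in the first one. In particular, $\{\bar x^k\}$ is bounded.

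(b) *The record residuals converge superlinearly.* Let $\ell(k)$ be the number of rounds completed by iteration $k$. By (3.5), $2^{\ell(k)}\ge c_1k$ with $c_1=c_1(n)>0$.

Fix an integer $a\ge1$. For $A=4^a$ and the final window, the numbers $\nu$ and $M$ are fixed. Hence Assumption A holds with $L=2^{\ell+a}$ for all large $\ell$. Proposition 4.1 and Lemma 2.1(i) give
$$\bar\sigma_k\le4\cdot2^{-c_12^{a-1}k}\qquad\text{for all large } k.$$
The constant $c_1$ does not depend on $a$, so $\bar\sigma_k^{1/k}\to0$.

Now let $F$ be Gevrey, and take $a=\lfloor\gamma\ell\rfloor$ in round $\ell$. Then
$$N_{m+1}=4^{a\kappa^m}\le2^{\ell/2}\le\sqrt L,$$
so the pair is admissible for large $\ell$, and $\nu\le6\sqrt L$. Composition with the analytic mapping $\pi$ preserves the Gevrey class. We may therefore take $\log M=O(\nu\log\nu)=o(L)$, and (4.1) holds for large $\ell$. Since $L\ge2^{(1+\gamma)\ell-1}$, there is $c_2>0$ such that
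$$\bar\sigma_k\le\exp(-c_2k^{1+\gamma})\qquad\text{for all large } k. \tag{4.5}$$

(c) *The iterates are bounded.* If the Newton step is not accepted, then $\sigma_{k+1}\le2\bar\sigma_k$. Indeed, either $x^{k+1}=\bar x^k$ or $\sigma_{k+1}\le\sigma_k<2\bar\sigma_k$. In all cases, therefore,
$$\sigma_{k+1}\le\max\{2\bar\sigma_k,\sigma_k/2\}.$$
By (b), $\sigma_k=O(2^{-k})$. The steps taken in Steps 2 and 4 have length at most $(k+\delta_{\max})\sigma_k$, which is summable. Step 3 moves the iterate into the bounded set of record points. Hence $\{x^k\}$ is bounded, and $\operatorname{dist}(x^k,S)\to0$ by continuity of $\Phi$.

(d) *The iterates inherit the rate.* By (c), (3.6) and Taylor's theorem, there is a constant $C$ such that every accepted Newton step satisfies
$$\sigma_{k+1}\le k\|H^k(x^k+s^k)\|\le Ck\|s^k\|^2\le Ck^3\sigma_k^2.$$
Since $\sigma_k=O(2^{-k})$, we conclude that
$$\sigma_{k+1}\le\max\{2\bar\sigma_k,\sigma_k^{3/2}\}\qquad\text{for all large } k. \tag{4.6}$$
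Let $\zeta\in(0,1)$. For large $k$ we have $2\bar\sigma_k\le\zeta^{k+1}$ and $\sigma_k^{1/2}\le\zeta$. Then (4.6) gives $\sigma_{k+1}/\zeta^{k+1}\le\max\{1,\sigma_k/\zeta^k\}$. Thus $\sigma_k=O(\zeta^k)$ for every $\zeta\in(0,1)$, which is (4.3).

In the Gevrey case, choose $k_0$ such that (4.5), (4.6), $\sigma_k<1$, $2\bar\sigma_k<1$ and $(1+1/k)^{1+\gamma}\le3/2$ hold for $k\ge k_0$. Put $f_k:=\exp(-ck^{1+\gamma})$. For small $c>0$ we have $\sigma_{k_0}\le f_{k_0}$ and $2\bar\sigma_k\le f_{k+1}$ for all $k\ge k_0$. Since also $f_k^{3/2}\le f_{k+1}$, induction in (4.6) yields (4.4). □

**Remark 2.** (i) Suppose, in Theorem 4.2, that (1.2) holds on each bounded set with some $\alpha>0$, however small. Then $\operatorname{dist}(x^k,S)^{1/k}\to0$ as well.

(ii) Proposition 4.1 is uniform in $F$ and involves no condition number. Fix a window and bounds on the derivatives of each order. Since $A$ is arbitrary, a residual of at most $\epsilon$ is reached in $o(\log(1/\epsilon))$ operations, uniformly over all $F$ that obey these bounds and make the window valid. For a pseudomonotone problem with a solution in $[0,R]^n$, the window with $X=[0,R]^n$ is valid, and no enumeration of windows is needed.

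## 5. Local Convergence

The hypotheses of Theorem 4.2 neither imply nor follow from the nonsingularity assumption of [1]. We therefore show separately that Algorithm 3.3 keeps the conclusion of [1, Theorem 5.1].

**Theorem 5.1.** *Let $F$ be $C^1$, and let $x^*$ be an accumulation point of a sequence generated by Algorithm 3.3. If every matrix in $\partial_C\Phi(x^*)$ is nonsingular, then $x^*\in S$ and the whole sequence converges to $x^*$ Q-superlinearly. If $JF$ is also Lipschitz near $x^*$, the convergence is Q-quadratic for every $p>1$.*

*Proof.* Theorem 4.1 and (F1) give $\Phi(x^*)=0$. For $x^k$ near $x^*$, the mapping $H^k$ is one of the finitely many mappings $H$ in (F3). Each of them vanishes at $x^*$ and has a nonsingular Jacobian there. Hence there is $c_0>0$ such that $\|H(y)\|\ge c_0\|y-x^*\|$ for all these $H$ and all $y$ near $x^*$. The classical estimate for Newton's method gives, uniformly as $x^k\to x^*$,
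$$\|x^k+s^k-x^*\|=o(\|x^k-x^*\|). \tag{5.1}$$

Since $H^k(x^k)=r(x^k)$, Lemma 2.1(i) shows that $\|x^k-x^*\|=O(\|\Phi(x^k)\|)$. Together with (5.1) and the local Lipschitz continuity of $\Phi$, this yields
$$\|s^k\|=O(\|\Phi(x^k)\|),\qquad \|\Phi(x^k+s^k)\|=o(\|\Phi(x^k)\|).$$
Likewise, $\|\Phi(x^k+s^k)\|=O(\|x^k+s^k-x^*\|)=O(\|H^k(x^k+s^k)\|)$.

Thus there is a ball around $x^*$ in which, for large $k$, the test (3.6) is passed and the distance to $x^*$ is at least halved. The sequence enters this ball at arbitrarily large indices. From one such index on, all steps are Newton steps, and (5.1) gives Q-superlinear convergence. If $JF$ is Lipschitz near $x^*$, the right side of (5.1) is $O(\|x^k-x^*\|^2)$. □

**Remark 3.** The proof of the quadratic rate in [1] uses strong semismoothness of $\phi$. This property fails for $1<p<2$, because
$$\phi(1,b)-\phi(1,0)-b\,\partial_b\phi(1,b)\sim(1/p-1)|b|^p\qquad(b\to0).$$
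Step 2 of Algorithm 3.3 does not rely on it.

## 6. An Example and Lower Bounds

**Example 1.** Let $f(t)=\operatorname{sgn}(t)\exp(-1/t^2)$, with $f(0)=0$, and let
$$F(x)=\big(x_2+f(x_1-1),\ 1-x_1,\ 0\big)^T.$$
This mapping is monotone and $C^\infty$, and it is not a gradient. Its solutions are the points $(1,0,x_3)$ with $x_3\ge0$. All of them are nonisolated and degenerate. For small $t>0$, the point $(1-t,0,0)$ has distance $t$ from $S$ and natural residual $\exp(-1/t^2)$. So (1.2) fails for every $\alpha>0$, while Theorem 4.2 applies.

The theorem still applies if the components of $F$ are multiplied by different positive constants, if $F$ is multiplied by a positive $C^\infty$ function, or if $F$ is changed smoothly outside a neighborhood of one solution.

We next show that Theorem 4.2 is sharp in several respects. Consider any deterministic method for $n=1$. It chooses points $x_0,x_1,\dots$, and at each point it learns $F$ and all its existing derivatives. Each choice may depend on the earlier answers. The construction for (i) and (ii) below is a version of the classical argument for the optimality of bisection; compare Sikorski and Trojan [19].

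**Proposition 6.1.** *For every such method, the following statements hold. In each case NCP($F$) has a unique solution $x^*$.*

(i) *Given $e_j>0$ with $e_j^{1/j}\to0$, there is a monotone $C^\infty$ function $F$ such that $|r(x_j)|\ge e_j$ for all large $j$, and $|x_j-x^*|\ge5^{-j}/10$ for all $j$.*

(ii) *Given an integer $s\ge1$, there is a monotone $C^s$ function $F$ such that $|r(x_j)|\ge6^{-s(j+1)}$ for all $j$.*

(iii) *There is a $C^\infty$ function $F$ such that $\min_{i<j}|r(x_i)|\ge\exp(-\sqrt j)$ for infinitely many $j$.*

*Proof.* Let $1\ge b_0\ge b_1\ge\cdots$ be positive numbers tending to zero. Put $I_0=[1,2]$. Set $F=-b_0$ to the left of $I_0$ and $F=b_0$ to the right of it.

Given $I_j$ and $x_j$, let $I_{j+1}$ be the second or the fourth fifth of $I_j$, whichever is farther from $x_j$. Then $\operatorname{dist}(x_j,I_{j+1})\ge5^{-j}/10$. On the left part of $I_j\setminus I_{j+1}$, let $F$ rise from $-b_j$ to $-b_{j+1}$. On the right part, let it rise from $b_{j+1}$ to $b_j$. In both cases use a rescaled copy of one fixed nondecreasing smooth step that is flat at its endpoints. This determines $F$ near $x_j$, and hence determines $x_{j+1}$.

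Set $F(x^*)=0$ at the point $x^*$ common to all $I_j$. Then $F$ is continuous and monotone, $x^*$ is the only solution, and $|r(x_j)|\ge b_{j+1}$. On $I_j\setminus I_{j+1}$, the $i$th derivative of $F$ is $O(b_j5^{ij})$. Therefore $F$ is $C^s$ whenever $b_j5^{sj}\to0$.

For (ii), take $b_j=6^{-sj}$. For (i), take $b_0=1$ and $b_{j+1}=\min\{1,\sup_{i\ge j}e_i\}$. Then $b_j^{1/j}\to0$, so $F$ is $C^\infty$.

For (iii), put $\lambda_0=1$. Choose increasing integers $k_j$ recursively, so large that
$$\lambda_{j+1}:=\frac{\lambda_j}{5(k_j+1)}\qquad\text{and}\qquad b_j:=\exp(-\sqrt{k_j})$$
satisfy $b_j\le\lambda_{j+1}^{\,j}$. Start with $F_0\equiv-b_0$ and $I_0=[1,2]$.

Suppose that $F_j\le-b_j$ everywhere, with equality on an interval $I_j$ of length $\lambda_j$. Run the method on $F_j$ for $k_j$ points, and divide $I_j$ into $k_j+1$ equal parts. One part contains none of these points in its interior. Let $I_{j+1}$ be its middle fifth, and put
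$$F_{j+1}:=F_j+(b_j-b_{j+1})\psi_j.$$
Here $\psi_j$ is a rescaled copy of a fixed smooth function with values in $[0,1]$. It equals $1$ on $I_{j+1}$ and is supported in the middle three fifths of that part.

The $s$th derivative of $F_{j+1}-F_j$ is $O(\lambda_{j+1}^{\,j-s})$, so $F:=\lim_jF_j$ is $C^\infty$. It is negative except at the common point $x^*$ of the intervals, where it vanishes. It agrees with $F_j$ near the first $k_j$ points chosen for $F_j$. The method therefore chooses the same points for $F$, and $|r|\ge b_j$ at each of them. □

Consider a deterministic method with a bounded number of evaluations per iteration, and count its iterates among the points $x_j$.

- By (i), the conclusion (4.3) cannot be replaced by any prescribed superlinear rate, nor by superlinear convergence of the iterates themselves.
- By (ii), no finite order of differentiability suffices for (4.3).
- By (iii), even an R-linear rate can fail when (1.3) is omitted.

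The $P_0$ property together with solvability cannot replace (1.3) either. This follows by applying the construction in (iii) to the $P_0$ mapping $(x_1,x_2)\mapsto(0,F(x_1))$.

## 7. Conclusions

For $C^\infty$ complementarity problems with a weighted local Minty point, the residual can be driven to zero R-superlinearly from every starting point, with bounded work per iteration and without an error bound. The same method keeps the global and local conclusions of [1] for general $C^1$ problems. Proposition 6.1 shows that no faster rate can be guaranteed on this class by a deterministic method.

The result is asymptotic, concerns a fixed dimension, and assumes exact arithmetic. Its constants are very large, and we give no bound on the time needed to reach a valid window when none is supplied. We have not implemented the method and make no claim of practical efficiency. It remains open whether the same rate can be obtained with constants polynomial in $n$, and what the best exponent in (4.4) is.
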